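# How Many Features Is an Energy Worth? A Doubly Exponential Hierarchy of Energy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Fenchel-Young losses allow interactions between inputs and outputs that are not bilinear, and training stays convex when the energy is linear in its parameters. A bilinear model can also be enriched without losing convexity, by adding features and by learning its regularizer. We ask how many features it then needs to catch up with an energy network. The answer is doubly exponential in the number $k$ of labels. We give tasks that a concave pairwise energy fits exactly with affine features, and on which bilinear models need $2^{\Omega(2^k)}$ features to reach a small loss. This holds under uniform inputs, for arbitrary real features, unbounded weights and an arbitrary convex prior over labels. Conversely, $2^{2^k\mathrm{poly}(k)}$ features suffice to replace any linear-concave energy whose feature dimension and slopes are at most $2^{\mathrm{poly}(k)}$. A doubly exponential gap reappears between interactions of orders $m$ and $m+1$, for every fixed $m$.

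## 1 Introduction

A standard way to predict several labels is to compute one score per label and to pass the scores through an argmax layer. **Fenchel-Young losses** [4] train such models by convex optimization when the scores are linear in a fixed feature map. Blondel et al. [3] extended these losses to **energy networks**, in order to escape the bilinear pairing between scores and labels. Their experiments compare a unary model, a pairwise model, and structured prediction energy networks (SPENs) [2]. A SPEN adds to the unary model a **prior network**, which can couple all the labels but does not see the input.

Does a richer energy achieve anything that more features and a better prior could not? For a single target it does not, since the target itself can serve as a feature. The question is therefore about families of targets, with features chosen before the target is known. This is the setting of random features and frozen encoders, and the one in which these losses give convex training problems.

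For a single output, the limits of fixed features are well studied. Parities require exponentially many features for exact sign representation [9], for the squared loss [10], and for the hinge loss under a norm bound [8, 13]. It is also known that intermediate labels make parities easy for autoregressive predictors [12, 17]. These results do not compare one energy with another. A prior can turn easy labels into a hard one, so hardness of an individual label implies nothing for a SPEN. Higher-order energies can moreover multiply features by labels, so their effective features depend on the target.

In this paper, we determine the exchange rate between energies and features. To our knowledge, no superpolynomial separation was known between pairwise energies and bilinear models with arbitrary priors, or between consecutive orders of interaction. We proceed as follows.

- After some background (§2), we classify energies by their **order**, and construct tasks that a concave energy of order $m+1$ fits with very few labels (§3).
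- We prove that models of order $m$ are **blind** to one label of these tasks, unless they have doubly exponentially many features (§4). After a slight reweighting of the inputs, negating that label does not change the risk of any model.
- We prove an **upper bound** that matches the bilinear lower bound up to a polynomial factor in the exponent (§5).
- We show that the exchange rate becomes singly exponential for **trained rectifier features** of constant depth (§6).

## 2 Background

**Generalized Fenchel-Young losses.** Given an energy $\Phi$, a regularizer $\Omega$ and an output set $\mathcal C$, the loss of [3] is
$$
L^\Phi_\Omega(v,y)=\max_{p\in\mathcal C}\big[\Phi(v,p)-\Omega(p)\big]-\big[\Phi(v,y)-\Omega(y)\big].
$$
The prediction $p^\Phi_\Omega(v)$ is the maximizer. We use
$$
\mathcal Y=\{-1,1\}^k,\qquad \mathcal C=[-1,1]^k,\qquad \Omega(p)=\tfrac12\|p\|_2^2 .
$$
Up to rescaling, this is the multilabel setting of [3] with the Gini negentropy.

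**Concave energies.** When $\Phi$ is concave in $p$, we have $L^\Phi_\Omega(v,y)\ge\frac12\|y-p^\Phi_\Omega(v)\|_2^2$ by [3, Proposition 3]. For distinct $y,y'\in\mathcal Y$, it follows that
$$
L^\Phi_\Omega(v,y)+L^\Phi_\Omega(v,y')\ \ge\ \tfrac14\|y-y'\|_2^2\ \ge\ 1. \tag{1}
$$

## 3 Energy networks of bounded order

**Definition.** Let $h\colon\mathcal X\to\mathbb R^N$ be a feature map. A **model on $h$** consists of a matrix $W$, a continuous vector-valued map $\varphi$ on $\mathcal C$, and a continuous prior $\Psi\colon\mathcal C\to\mathbb R$. Its energy is $\Phi(v,p)=\langle v,\varphi(p)\rangle-\Psi(p)$, evaluated at $v=Wh(x)$. We write
$$
F_x(p)=\langle Wh(x),\varphi(p)\rangle-\Psi(p)-\Omega(p),\qquad L(x,y)=\max_{\mathcal C}F_x-F_x(y).
$$
The loss is convex in $(W,\Psi)$.

The model has **order $m$** if every coordinate of $\varphi$ depends on at most $m$ labels. We do not restrict the dimension of $\varphi$ or the number of labels on which $\Psi$ depends. The model is **concave** if $\Phi(Wh(x),\cdot)$ is concave for every $x$.

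A concave model **fits** a target $f\colon\mathcal X\to\mathcal Y$ if $L(x,f(x))=0$ for all $x$. When $\varphi$ and $\Psi$ are differentiable, this is equivalent to the first-order condition
$$
y_i\,\partial_iF_x(y)\ge0\quad\text{for all } i \text{ and } x,\text{ with } y=f(x). \tag{2}
$$

**Examples.** The unary model has $\varphi(p)=p$ and $\Psi=0$. A SPEN has $\varphi(p)=p$ and any $\Psi$, so it also has order 1. When $\Psi$ is convex, we obtain an input-concave SPEN, whose loss is the regular Fenchel-Young loss with the learned regularizer $\Omega+\Psi$. The pairwise energy $\langle u,p\rangle+\frac12\langle p,Up\rangle$ has order 2, and it is concave when $U\preceq0$.

**Counting tasks.** Fix positive integers $m,n,r$ and a code $e\colon\{0,\dots,n\}\to\{-1,1\}^r$. An input is $x=(x_0,x_1,\dots,x_m)$, where $x_0\in\{-1,1\}$ and $x_j\in\{0,1\}^n$ for $j\ge1$. A target is indexed by $\theta=(\theta_1,\dots,\theta_m)\in(\{0,1\}^n)^m$ and a sign $\sigma$. With $c_j=\langle\theta_j,x_j\rangle$, we set
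$$
f_{\theta,\sigma}(x)=\Big(e(c_1),\ \dots,\ e(c_m),\ \sigma x_0(-1)^{c_1+\dots+c_m}\Big). \tag{3}
$$
There are $k=mr+1$ labels. We use two codes.

- The **binary code**, for $n=2^r-1$, is defined by $2c-n=\sum_{i=1}^r2^{r-i}e_i(c)$.
- The **thermometer code**, for odd $n=r$, has $e_i(c)=1$ exactly when $c\ge i$.

> **Proposition 1 (Fitting counting tasks).** The following models use only the affine features $(1,x)$.
>
> 1. **Order $m+1$.** With the binary code, every target (3) is fitted by a concave polynomial model of order $m+1$ without prior, satisfying $|\partial_iF_x|\le2^{O(k^2)}$ on $\mathcal C$. For $m=1$, the energy is pairwise.
> 2. **Rank one.** With the thermometer code and $m=1$, every target is fitted by a pairwise model with $U=-aa^\top$. The vectors $u$ and $a$ are affine in $x$, with integer coefficients of size $O(n)$.
> 3. **Priors.** With the binary code, every target restricted to $\{x_0=1\}$ is fitted by an input-concave SPEN.

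The proof is in Appendix A.1. The energies of item 1 are affine in $(\theta,\sigma)$ and remain concave on $[0,1]^{mn}\times[-1,1]$. Training them is therefore a convex problem in $mn+1$ variables with optimal value zero. Item 2 uses the rank-one parametrization from the experiments of [3].

## 4 Lower bounds

From now on, $x$ and $\theta$ are uniform in all expectations. The **risk** of a model on $f$ is $\mathbb E_x\,L(x,f(x))$. Our main result constrains only the feature map. The triple $(\varphi,W,\Psi)$ may be chosen with full knowledge of the target.

> **Proposition 2 (Blindness of order-$m$ models).** Consider the targets (3), with any code. Let $h\colon\mathcal X\to\mathbb R^N$ be any feature map, and set
> $$\delta=3m\left(N^2k^{2m-2}\,2^{-n}\right)^{1/3}.$$
> There are weights $\alpha_\theta\colon\mathcal X\to[0,1]$ whose deficits $\delta_\theta=1-\mathbb E_x\,\alpha_\theta(x)$ satisfy $\mathbb E_\theta\,\delta_\theta\le\delta$, such that the following holds for all $\theta,\sigma$ and every model of order $m$ on $h$.
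>
> 1. **Blindness.**
> $$\mathbb E_x\big[\alpha_\theta(x)L(x,f_{\theta,+}(x))\big]=\mathbb E_x\big[\alpha_\theta(x)L(x,f_{\theta,-}(x))\big].$$
> 2. **Concave models.** If the model is concave, its risk on $f_{\theta,\sigma}$ is at least $(1-\delta_\theta)/2$.
> 3. **Arbitrary models.** If $\delta_\theta<1$, there is an input $x$ at which $f_{\theta,\sigma}(x)$ is not the unique maximizer of $F_x$ over $\mathcal Y$.
> 4. **Probabilistic models.** The distribution $\mathbb P(y\mid x)\propto\exp F_x(y)$ on $\mathcal Y$ has expected negative log-likelihood at least $(1-\delta_\theta)\log2$ on $f_{\theta,\sigma}$.
>
> For $m=1$, the same conclusions hold for unary models when the inputs are restricted to $\{x_0=1\}$.

The proof is in Appendix A.2. The value $1/2$ in item 2 is what a unary model pays on a label to which it assigns score zero. Reaching risk $1/4$ on all targets requires $\delta\ge1/2$, that is,
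$$
N\ \ge\ \frac{2^{n/2}}{(6m)^{3/2}\,k^{m-1}} . \tag{4}
$$
With the binary code, $n=2^{(k-1)/m}-1$, so (4) is **doubly exponential** in $k$ for every fixed $m$. It is also exponential in the input dimension $mn+1$. That dependence is optimal up to the constant in the exponent, since $2^{mn+1}$ indicator features fit any target. Table 1 collects the resulting separations.

**Table 1.** Features that a concave competitor needs to reach risk $1/4$ on all targets of a family.

| Fits with affine features | Competitor | Labels $k$ | Lower bound on $N$ |
|---|---|---|---|
| Input-concave SPEN | Unary | $\log_2(n+1)+1$ | $2^{n/2}/15$ |
| Pairwise | Order 1 with prior | $\log_2(n+1)+1$ | $2^{n/2}/15$ |
| Rank-one pairwise | Order 1 with prior | $n+1$ | $2^{n/2}/15$ |
| Order $m+1$ | Order $m$ with prior | $m\log_2(n+1)+1$ | (4) |

**Consequences for prediction.** Suppose $\delta_\theta<1$. The input distribution proportional to $\alpha_\theta$ is within total variation $\delta_\theta$ of uniform. Under it, the two signs $\sigma$ produce exactly the same population objective. Consider any procedure that selects a model from this objective alone, followed by any decoder. For one of the two signs, it errs on the last label with probability at least $1/2$. No concavity is needed for this conclusion.

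**Proof technique.** The proof has three steps. First, we pair inputs that differ in $x_0$. Their labels are exchanged when $\sigma$ changes sign, so the prior cancels, as in the usual proof that subdifferentials are monotone [15].

Second, we make a parity *exactly* orthogonal to the features by reweighting the inputs slightly. Approximate orthogonality would not suffice, because $W$ is unbounded. We use the leverage-score reweighting of Cohen et al. [7], which plays the role of Forster's change of basis [9] while keeping the distribution close to uniform.

Third, a term of order $m$ that involves the last label must ignore one of the $m$ counts. We reweight the input blocks one at a time, so that each such term vanishes on a block that it ignores.

**Relation with quadratization.** Higher-order Boolean energies can be made pairwise by adding auxiliary variables [6]. This does not contradict Proposition 2. Such variables are unobserved, and maximizing over them in $F_x(y)$ generally destroys the convexity of the loss.

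## 5 Upper bounds

We now show that a unary model can replace a concave energy of any order at a doubly exponential price. We call a differentiable model **$B$-bounded** if $|\partial_iF_x(y)|\le B$ for all $i$, all $x$ and all $y\in\mathcal Y$.

> **Proposition 3 (Replacing an energy by features).** Let $h\colon\mathcal X\to\mathbb R^d$, let $B\ge1$, and set
> $$D=2k^22^k\big(\lceil\log_2(B+1)\rceil+1\big).$$
> Let $\tilde h$ list the monomials of degree at most $D$ in the coordinates of $h$, of which there are at most $(d+1)^D$. Every target fitted by a $B$-bounded concave model on $h$ is fitted by a unary model on $\tilde h$.

The proof is in Appendix A.3. It uses Newman's rational approximation [14], in the manner of Beigel, Reingold and Spielman [1] and Klivans, O'Donnell and Servedio [11]. Concavity lets us recognize the prediction from $k2^k$ linear tests, instead of the roughly $4^k$ comparisons between label vectors. This is what makes the two bounds meet.

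**The exchange rate.** In analogy with the dimension complexity of a concept class [5], we define the **bilinear dimension** of a family of targets. It is the least dimension of a feature map on which every member is fitted by an input-concave SPEN.

> **Corollary 1 (Exchange rate).** Fix a sufficiently large constant $C$. Consider families on $k$ labels that are fitted by $2^{Ck^2}$-bounded concave models on a common feature map of dimension at most $2^k$. Their largest bilinear dimension $N_k$ satisfies
> $$2^{k-2}-5\ \le\ \log_2N_k\ \le\ O(k^52^k)\qquad(k\ge2).$$
> Hence $\log_2\log_2N_k=k+O(\log k)$.

The lower bound is (4) with $m=1$ and $n=2^{k-1}-1$, for the family of Proposition 1, item 1. The upper bound is Proposition 3. The lower bound uses only pairwise energies and tolerates risk $1/4$, while the upper bound covers all orders and uses no prior. On this scale, pairwise energies are already as expensive to replace as any concave energy.

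## 6 Trained features

Some restriction on the features is necessary, since a large enough score network can solve the inference problem itself. For trained rectifier networks of constant depth, with at least two hidden layers, the exchange rate is $2^{\Theta(k)}$.

> **Proposition 4 (Rectifier scores).**
>
> 1. **Upper bound.** Every target fitted by a differentiable concave model on $h$ is fitted by a unary model whose scores are a rectifier network of $h(x)$, with two hidden layers of width at most $k2^k$.
> 2. **Lower bound.** For $k\ge2$, there is a target on a finite subset of $\mathbb R^2$ that is fitted by a pairwise model with affine features and has the following property. Every input-concave SPEN whose scores are a rectifier network with $\ell$ hidden layers of width $w$ has risk at least
> $$\frac14-\frac{(w+1)^\ell}{2^{k-1}}$$
> under uniform inputs.

The proof is in Appendix A.4. Item 2 combines the cancellation of the prior with Telgarsky's oscillation count [16].

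## 7 Conclusion

We measured what an energy adds to a bilinear model when training is convex. Priors, pairwise interactions and each further fixed order of interaction can save doubly exponentially many features. For the comparison with bilinear models, our bounds agree up to a polynomial factor in the exponent. For orders $m\ge2$, they leave the logarithm of the number of features between roughly $2^{k/m}$ and $2^k$. Our average-case bounds concern losses and what minimizing them can learn. They do not bound the best thresholded accuracy within a model class.

## A Proofs

### A.1 Proof of Proposition 1 (fitting counting tasks)

We first turn a sequence of threshold decisions into one concave energy. Geometrically decreasing weights are a classical way to embed feedforward circuits in symmetric networks [18]. Here they also provide concavity.

**Lemma 1.** Let $b\ge1$. For $1\le i\le k$, let $q_i$ be a polynomial in $p_1,\dots,p_{i-1}$ whose first and second partial derivatives are bounded in absolute value by $b$ on $\mathcal C$. Set $K=8bk$ and $\lambda_i=2K^{2(k-i)}$. Then
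$$
E(p)=\sum_{i=1}^k\lambda_i\Big(p_iq_i(p)-\tfrac18p_i^2\Big)
$$
is concave on $\mathcal C$. If $y\in\mathcal Y$ satisfies $y_iq_i(y)\ge1$ for all $i$, then $y$ maximizes $E-\Omega$ over $\mathcal C$.

*Proof.* Fix a direction $\xi$ and set $\zeta_i=\sqrt{\lambda_i}\,\xi_i$. For $l<i$, we have $\sqrt{\lambda_i}\,|\xi_l|\le|\zeta_l|/K$. The second derivative of $\sum_i\lambda_ip_iq_i$ along $\xi$ is therefore at most
$$
\sum_i\lambda_i\Big[2b|\xi_i|\sum_{l<i}|\xi_l|+b\Big(\sum_{l<i}|\xi_l|\Big)^2\Big]
\le\Big(\frac bK+\frac{kb}{K^2}\Big)\|\zeta\|_1^2
\le\Big(\frac18+\frac1{64}\Big)\|\zeta\|_2^2 .
$$
The terms $-\lambda_ip_i^2/8$ contribute $-\|\zeta\|_2^2/4$, so $E$ is concave. At $y$,
$$
y_l\,\partial_l(E-\Omega)(y)\ \ge\ \tfrac34\lambda_l-b\sum_{i>l}\lambda_i-1\ \ge\ \Big(\tfrac34-\tfrac{kb}{K^2}\Big)\lambda_l-1\ \ge\ \tfrac12\lambda_l-1\ \ge\ 0 .
$$
This is the optimality condition (2). ∎

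**1. Order $m+1$.** Order the labels as in (3), and write $p_{j,i}$ for the coordinate corresponding to $e_i(c_j)$. Define
$$
q_{j,i}(p)=2\langle\theta_j,x_j\rangle-n-\sum_{l<i}2^{r-l}p_{j,l},\qquad
q_k(p)=\sigma x_0\prod_{j=1}^m(-p_{j,r}).
$$
At $y=f_{\theta,\sigma}(x)$, we have $q_{j,i}(y)=\sum_{l\ge i}2^{r-l}y_{j,l}$. Hence
$$
y_{j,i}\,q_{j,i}(y)\ge2^{r-i}-(2^{r-i}-1)=1 .
$$
Since $e_r(c)=-(-1)^c$, we also have $q_k(y)=y_k$.

Lemma 1 applies with $b=2^r$. Its derivative bounds hold for all $(\theta,\sigma)\in[0,1]^{mn}\times[-1,1]$. Each monomial of $E$ involves at most $m+1$ labels and has a coefficient that is affine in $x$. For $m=1$, the polynomial $E$ is quadratic. Finally, $|q_i|\le2^{r+1}$ on $\mathcal C$ and $\lambda_i\le2(8k2^r)^{2k}$. Since $r<k$, the slopes are at most $2^{O(k^2)}$.

**2. Rank one.** Write $c=c_1$ and $\chi=(-1)^c$. For odd $n$, the thermometer code satisfies
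$$
\sum_{i=1}^n(-1)^ie_i(c)=\chi .
$$
Indeed, both sides equal 1 at $c=0$, and both change by $2(-1)^c$ from $c-1$ to $c$. Set
$$
u_i=6(c-i)+3,\quad a_i=2(-1)^i\quad(i\le n),\qquad u_k=0,\quad a_k=-\sigma x_0 .
$$
Then $F_x(p)=\langle u,p\rangle-\frac12\langle a,p\rangle^2-\frac12\|p\|_2^2$. At the target $y$, we have $\langle a,y\rangle=2\chi-\chi=\chi$, so
$$
y_i\,\partial_iF_x(y)=y_iu_i-y_ia_i\chi-1 .
$$
For $i\le n$, this is at least $3-2-1=0$. For $i=k$, it equals $0+1-1=0$. Thus (2) holds.

**3. Priors.** When $x_0=1$, the energy of item 1 depends on $x$ only through terms that are linear in $p$. The remaining terms form a concave function of $p$ alone, which we take as $-\Psi$. ∎

### A.2 Proof of Proposition 2 (blindness)

**Background.** The leverage score of row $i$ of a matrix is the least $\tau_i$ such that $g_i^2\le\tau_i\sum_lg_l^2$ for every $g$ in the column space. We use the coherence-reducing reweighting lemma of Cohen et al. [7]:

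> For every real matrix $A$ with $M$ columns and every $\tau>0$, there is a diagonal matrix $\Lambda$ with diagonal entries in $[0,1]$, at most $M/\tau$ of which differ from 1, such that all leverage scores of $\Lambda A$ are at most $\tau$.

**Exact orthogonality.** For $t,\xi\in\{0,1\}^n$, let $\chi_t(\xi)=(-1)^{\langle t,\xi\rangle}$. These functions form an orthonormal basis for the uniform measure.

**Lemma 2.** Let $V$ be a space of real functions on $\{0,1\}^n$ of dimension at most $M$, where $M\ge1$. There are functions $\alpha_t\colon\{0,1\}^n\to[0,1]$ such that
$$
\mathbb E_\xi[\alpha_t\chi_tg]=0\quad\text{for all } t\text{ and all } g\in V,
\qquad
\mathbb E_t\,\mathbb E_\xi[1-\alpha_t]\le3\big(M^22^{-n}\big)^{1/3}.
$$

*Proof.* Set $\eta=(M^22^{-n})^{1/3}$. Apply the reweighting lemma with $\tau=M/(\eta2^n)$ to a matrix whose $M$ columns span $V$. We obtain $\beta\colon\{0,1\}^n\to[0,1]$ such that $\mathbb E[1-\beta]\le\eta$ and
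$$
\|g\|_\infty^2\le\frac M\eta\,\mathbb E[g^2]\qquad\text{for all } g\in\beta V .
$$
Let $\pi_t$ be the orthogonal projection of $\chi_t$ onto $\beta V$, and let $\varepsilon_t=\|\pi_t\|_\infty$. By Parseval's identity, $\sum_t\mathbb E[\pi_t^2]=\dim(\beta V)\le M$. Hence
$$
\mathbb E_t\,\varepsilon_t^2\le\frac{M^2}{\eta2^n}=\eta^2,\qquad\text{and so}\qquad \mathbb E_t\,\varepsilon_t\le\eta .
$$
If $\varepsilon_t>1$, set $\alpha_t=0$. Otherwise, set
$$
\alpha_t=\beta\cdot\frac{1-\chi_t\pi_t}{1+\varepsilon_t}.
$$
The fraction lies in $[0,1]$ and is at least $1-2\varepsilon_t$. For $g\in V$,
$$
(1+\varepsilon_t)\,\mathbb E[\alpha_t\chi_tg]=\mathbb E\big[(\chi_t-\pi_t)\,\beta g\big]=0 .
$$
In both cases, $1-\alpha_t\le(1-\beta)+2\varepsilon_t$. The right-hand side has mean at most $3\eta$. ∎

**Cancelling the prior.** Write $\bar x=(x_1,\dots,x_m)$, $\chi_j=(-1)^{c_j}$ and $\chi=\prod_j\chi_j$. Let $z=(e(c_1),\dots,e(c_m))$ be the first $k-1$ labels, which form $m$ blocks. Set $y=(z,\chi)$ and $y'=(z,-\chi)$.

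At $x_0=1$, the targets $f_{\theta,+}$ and $f_{\theta,-}$ equal $y$ and $y'$. At $x_0=-1$, they equal $y'$ and $y$. The maxima, the prior and the regularizer therefore cancel in the following sum:
$$
\sum_{x_0=\pm1}\Big[L(x,f_{\theta,-}(x))-L(x,f_{\theta,+}(x))\Big]
=\big\langle Wg(\bar x),\ \varphi(y)-\varphi(y')\big\rangle, \tag{5}
$$
where $g(\bar x)=h(1,\bar x)-h(-1,\bar x)\in\mathbb R^N$.

On $\mathcal Y$, each coordinate of $\varphi$ is a multilinear polynomial of degree at most $m$. Only the monomials containing the last label survive in $\varphi(y)-\varphi(y')$. Thus (5) is a linear combination, with coefficients independent of $\bar x$, of the functions $\chi z_Sg_l$. Here $z_S=\prod_{i\in S}z_i$, $|S|\le m-1$ and $l\le N$. For item 1, it suffices to find weights that depend on $x$ only through $\bar x$ and satisfy
$$
\mathbb E_{\bar x}\big[\alpha_\theta\,\chi\,z_S\,g_l\big]=0\qquad\text{for all } |S|\le m-1\text{ and } l\le N. \tag{6}
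$$
This condition does not involve $\varphi$, $W$ or $\Psi$.

**Reweighting one block at a time.** We construct $[0,1]$-valued functions $\alpha^{(m)},\dots,\alpha^{(1)}$, in this order. The function $\alpha^{(j)}$ will depend only on $x_1,\dots,x_j$ and on $\theta_j,\dots,\theta_m$.

Suppose that $\alpha^{(i)}$ is defined for all $i>j$. For each $l\le N$ and each set $T$ of at most $m-1$ labels from blocks $j+1,\dots,m$, define
$$
G^{(j)}_{T,l}(x_1,\dots,x_j)=\mathbb E_{x_{j+1},\dots,x_m}\Big[g_l\,z_T\prod_{i>j}\alpha^{(i)}\chi_i\Big].
$$
There are at most $Nk^{m-1}$ such functions. They depend on $\theta$ only through $\theta_{j+1},\dots,\theta_m$.

Fix $x_1,\dots,x_{j-1}$ and $\theta_{j+1},\dots,\theta_m$. As functions of $x_j$, the $G^{(j)}_{T,l}$ then span a space that does not depend on $\theta_j$. We apply Lemma 2 to this space, and let $\alpha^{(j)}$ be the weight indexed by $t=\theta_j$. It has the required dependence, and it satisfies
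$$
\mathbb E_{x_j}\big[\alpha^{(j)}\chi_j\,G^{(j)}_{T,l}\big]=0\quad\text{for all } T,l,
\qquad
\mathbb E_{\theta_j}\mathbb E_{x_j}\big[1-\alpha^{(j)}\big]\le\delta/m. \tag{7}
$$
Set $\alpha_\theta=\prod_j\alpha^{(j)}$. Since $1-\alpha_\theta\le\sum_j(1-\alpha^{(j)})$, we obtain $\mathbb E_\theta\,\delta_\theta\le\delta$.

To verify (6), let $|S|\le m-1$. Some block $j$ contains no element of $S$. Split $S$ into the part $S'$ before that block and the part $T$ after it. Integrating out $x_{j+1},\dots,x_m$ and then $x_j$ gives
$$
\mathbb E_{\bar x}[\alpha_\theta\chi z_Sg_l]
=\mathbb E_{x_1,\dots,x_{j-1}}\Big[z_{S'}\Big(\prod_{i<j}\alpha^{(i)}\chi_i\Big)\,
\mathbb E_{x_j}\big[\alpha^{(j)}\chi_jG^{(j)}_{T,l}\big]\Big],
$$
which vanishes by (7). This proves item 1.

**Consequences.** For item 2, we use the non-negativity of the loss, then item 1, then (1):
$$
\mathbb E_x\,L(x,f_{\theta,\sigma}(x))
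\ \ge\ \tfrac12\,\mathbb E_x\Big[\alpha_\theta(x)\big(L(x,f_{\theta,+}(x))+L(x,f_{\theta,-}(x))\big)\Big]
\ \ge\ \frac{1-\delta_\theta}{2}.
$$

For item 3, suppose that $f_{\theta,\sigma}(x)$ were always the unique maximizer. Then $L(x,f_{\theta,-\sigma}(x))>L(x,f_{\theta,\sigma}(x))$ for all $x$. This contradicts item 1, since $\alpha_\theta$ is not identically zero.

For item 4, the negative log-likelihood differs from $L(x,y)$ by a function of $x$ alone, so it also satisfies item 1. The probabilities of two distinct outputs have product at most $1/4$. Their negative log-likelihoods therefore sum to at least $2\log2$, and the argument for item 2 applies.

Finally, let $m=1$ and consider a unary model on $\{x_0=1\}$, with scores $u=Wh(x)$. Since $\Omega$ is constant on $\mathcal Y$,
$$
L(x,f_{\theta,-}(x))-L(x,f_{\theta,+}(x))=2\chi u_k .
$$
Lemma 2, applied to the span of the coordinates of $h$, gives item 1. The other items follow as above. ∎

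### A.3 Proof of Proposition 3 (replacing an energy by features)

**Recognizing the prediction.** Let a differentiable concave model fit $f$. For $y\in\mathcal Y$, set $s_{y,i}(x)=y_i\,\partial_iF_x(y)$, which is an affine function of $h(x)$. We claim that
$$
\min_is_{y,i}(x)\ge0\ \ \text{if } y=f(x),\qquad
\min_is_{y,i}(x)\le-2\ \ \text{if } y\ne f(x). \tag{8}
$$
The first statement is (2). For the second, let $y^\star=f(x)$ and $I=\{i:y_i\ne y_i^\star\}$. Strong concavity and the optimality of $y^\star$ give
$$
-2\sum_{i\in I}s_{y,i}(x)=\langle\nabla F_x(y),y^\star-y\rangle
\ge\langle\nabla F_x(y^\star),y^\star-y\rangle+\|y^\star-y\|_2^2\ge4|I| .
$$

**A rational step function.** Let $J=\lceil\log_2(B+1)\rceil$, and define
$$
P(t)=\prod_{j=0}^J(t+2^j)^{2k},\qquad Q(t)=P(t)+P(-t),\qquad R(t)=\frac{P(t)}{Q(t)} .
$$
For every real $t$, we have $Q(t)\ge P(|t|)\ge1$, $0\le R(t)\le1$ and $R(-t)=1-R(t)$.

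If $1\le t\le2^J$, every ratio $|2^j-t|/(2^j+t)$ is at most 1, and one of them is at most $1/3$. Hence $P(-t)\le9^{-k}P(t)$, which gives
$$
R(t)\ge1-9^{-k}\quad\text{and}\quad R(-t)\le9^{-k}.
$$

**Constructing the scores.** Set $t_{y,i}=s_{y,i}(x)+1\in[-2^J,2^J]$ and $A_y=\prod_iR(t_{y,i})$. By (8), $A_{f(x)}\ge1-k9^{-k}$, while $A_y\le9^{-k}$ for every other $y$. Thus, for every $i$,
$$
f_i(x)\sum_{y\in\mathcal Y}y_iA_y\ \ge\ 1-(k+2^k)9^{-k}\ \ge\ \tfrac12 .
$$
We clear denominators by setting
$$
u_i=2\Big(\prod_{y\in\mathcal Y}\prod_{l=1}^kQ(t_{y,l})\Big)\sum_{y\in\mathcal Y}y_iA_y .
$$
This is a polynomial in $h(x)$ of degree at most $k2^k\cdot2k(J+1)=D$, so it is linear in $\tilde h(x)$. Since $Q\ge1$, we have $f_i(x)u_i\ge1$. This is condition (2) for the unary model. ∎

### A.4 Proof of Proposition 4 (rectifier scores)

**1. Upper bound.** The derivation of (8) did not use the bound $B$. By (8),
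$$
A_y=\operatorname{relu}\Big(1-\sum_i\operatorname{relu}\big(-s_{y,i}(x)\big)\Big)
$$
equals 1 if $y=f(x)$ and 0 otherwise. The scores $u=\sum_yA_y\,y$ therefore equal $f(x)$ and satisfy (2). The two hidden layers have $k2^k$ and $2^k$ units.

**2. Lower bound.** Let $r=k-1$ and $\mathcal X=\{-1,1\}\times\{0,\dots,2^r-1\}$. With the binary code, define
$$
f(x_0,c)=\big(e(c),\ x_0(-1)^c\big).
$$
The construction of Appendix A.1, with $c$ in place of $\langle\theta_1,x_1\rangle$, fits $f$ by a pairwise model with affine features.

Let $u(x_0,c)$ be the scores of an input-concave SPEN, and set $G(c)=u_k(1,c)-u_k(-1,c)$. Let $f'$ be $f$ with its last label negated. The cancellation (5) and the inequality (1) give
$$
\sum_{x_0}\big[L(x,f'(x))-L(x,f(x))\big]=2(-1)^cG(c),\qquad
\sum_{x_0}\big[L(x,f'(x))+L(x,f(x))\big]\ge2 .
$$
Call $c$ *bad* if $(-1)^cG(c)\le0$. For every bad $c$, we obtain $\sum_{x_0}L(x,f(x))\ge1$.

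Along a line, each hidden layer multiplies the number of affine pieces by at most $w+1$. As a function on $\mathbb R$, $G$ is therefore continuous with at most $2(w+1)^\ell$ affine pieces.

If neither $2j$ nor $2j+1$ is bad, then $G(2j)>0>G(2j+1)$. The first zero of $G$ after $2j$ lies in $(2j,2j+1)$ and is the unique zero of a strictly decreasing piece. Distinct values of $j$ give distinct pieces. At least $2^{r-1}-2(w+1)^\ell$ values of $c$ are therefore bad. Dividing by $|\mathcal X|=2^{r+1}$ shows that the risk is at least $\frac14-(w+1)^\ell/2^{r}$. ∎
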